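\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{w^\star}
\newcommand{\wst}{w^{\star\top}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\cert}{\textsc{Certify}}

\title{Non-convex Optimization for Halfspaces with Tsybakov Noise:\\ A Phase Transition at $\alpha=1/3$, and How to Cross It}
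\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a $d$-dimensional halfspace can be learned under Tsybakov noise by finding an arbitrary stationary point of a smooth loss. \citet{lz23} showed that the sigmoid loss, which has $d$ parameters, works when the noise exponent $\alpha$ exceeds $\frac13$. We settle the remaining exponents. For $\alpha\le\frac13$, every rotation-invariant loss with fewer than $d(d-1)/2$ parameters has a bad stationary point, even under the Gaussian distribution. Conversely, replacing the bandwidth of the sigmoid by a trained quadratic form gives a loss with $d(d+3)/2$ parameters whose approximate first-order stationary points are all accurate, for every $\alpha$ and every well-behaved distribution. Thus the number of parameters needed jumps from $d$ to $(\frac12+o(1))d^2$ at $\alpha=\frac13$, and stays there. For second-order stationary points, five neurons suffice for every $\alpha$. The same construction gives an efficient active learner that does not know the noise parameters and certifies its own accuracy. Its error bound is valid whenever the halfspace is Bayes optimal and the inputs have sub-exponential tails, and it shrinks at the minimax rate, up to logarithms, under Tsybakov noise and well-behaved distributions.
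\end{abstract}

\section{Introduction}

A common way to train a classifier is to write down a smooth loss and run a local optimizer until it stops. This is reliable, regardless of the optimizer and its initialization, when every approximate stationary point of the loss is accurate. We ask when such a loss exists for learning a halfspace $h_w(x)=\sign(\inner wx)$ from a distribution $D$ on $\RR^d\times\{\pm1\}$. We assume that the marginal $D_X$ is well-behaved (Definition~\ref{def:wb}), which includes all isotropic log-concave distributions, and that the labels follow the noise model of \citet{tsybakov}.

\begin{definition}[Tsybakov noise condition]
Let $\ws$ be a unit vector and $\eta(x)=\PP(y\ne h_{\ws}(x)\mid x)$. For $A\ge1$ and $\alpha\in(0,1)$, we say that $D$ satisfies $(A,\alpha)$-TNC if $\PP(\frac12-\eta(x)\le t)\le At^{\alpha/(1-\alpha)}$ for all $t\in[0,\frac12]$.
\end{definition}

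A smaller $\alpha$ allows more examples whose labels are almost fair coins, and an adversary decides where they lie. The following is known.

\begin{itemize}
\item Let $\phi(t)=1/(1+e^t)$, and let $\Lc_\sigma(w)=\EE\,\phi(y\inner wx/\sigma)$ be the sigmoid loss with bandwidth $\sigma$, defined on unit vectors. \citet{dktz-massart} proved that under Massart noise, and for small $\sigma$, its stationary points are close to $\pm\ws$.
\item \citet{lz23} extended this to TNC with $\alpha>\frac13$. For small $\epsilon$ and $\sigma=\Theta(\epsilon^{2\alpha/(3\alpha-1)})$, they show that every $w$ at angle more than $\epsilon$ from $\pm\ws$ has $\|\nabla\Lc_\sigma(w)\|=\Omega(\epsilon^{(2-2\alpha)/(3\alpha-1)})$. They deduce an active learner with $\tilde O(d\epsilon^{-(8-6\alpha)/(3\alpha-1)})$ labels. The earlier gradient method of \citet{zl21} requires $\alpha>\frac12$ and uses $\tilde O(d\epsilon^{-(2-2\alpha)/(2\alpha-1)})$ labels.
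\item \citet{dkktz} learn in time $(d/\epsilon)^{O(1/\alpha)}$ for every $\alpha$, under a three-dimensional version of Definition~\ref{def:wb}. Their algorithm searches for certificates of non-optimality and does not minimize a loss.
\end{itemize}

So learning remains tractable below $\frac13$, while the guarantee for stationary points ends there. This could be a limitation of the analysis, of the sigmoid loss, or of the whole approach.

\paragraph{Our contributions.} We show that $\frac13$ is a sharp threshold, and we find what it takes to cross it (Table~\ref{tab}).
\begin{enumerate}
\item We give an explicit loss for every $\alpha\in(0,1)$. It is the sigmoid loss with bandwidth essentially $x^\top Vx$, where the matrix $V$ is trained together with $w$. Every approximate first-order stationary point determines $\pm\ws$ to any prescribed accuracy. If $V$ is factored with four columns, the same holds for every approximate second-order stationary point. The required precision is polynomial in $\epsilon$ and independent of $d$ (Theorem~\ref{thm:upper}).
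\item For $\alpha\le\frac13$, no rotation-invariant loss with fewer than $d(d-1)/2$ parameters has the first-order property. Hence our loss has the optimal size, including the leading constant. Smooth fully connected networks with weight decay also fail, at every width and depth. The sigmoid loss itself has a bad strict local minimum at every bandwidth (Theorem~\ref{thm:lower}).
\item Reweighted gradients of our loss give a polynomial-time active learner that reports a halfspace together with a bound on its angle to $\ws$. The bound is valid without TNC and without density assumptions. When these do hold, it reaches $\epsilon$ after $\tilde O(d\epsilon^{-(2-2\alpha)/\alpha})$ labels (Theorem~\ref{thm:cert}). The learner is not told $A$ or $\alpha$; efficient adaptation to unknown noise was posed as an open problem by \citet{zl21}.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|c|c}
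Work & Noise exponent & Parameters & Stationary points & All accurate?\\ \hline
\citet{lz23} & $\alpha>1/3$ & $d$ & first-order & Yes\\
this work & $\alpha\le1/3$ & fewer than $d(d-1)/2$ & first-order & No, for every loss\\
this work & every $\alpha$ & $d(d+3)/2$ & first-order & Yes\\
this work & every $\alpha$ & $5d$ & second-order & Yes
\end{tabular}
\caption{Rotation-invariant losses for learning halfspaces under TNC and well-behaved distributions.}
\label{tab}
\end{table}

The proofs rest on three ideas.

\paragraph{Key idea 1: Train the bandwidth.} Adding a positive multiple of $\ws$ to $w$ cannot increase the expected loss at any $x$. But it lengthens $w$, and renormalizing widens the band around the decision boundary. The adversary makes this expensive by placing clean labels very close to the true boundary. With a quadratic bandwidth, we can widen the band by adding $\ws\wst$ to $V$ instead. At a point with margin $z=\inner\ws x$, this costs a multiple of $z^2$, while the step in $w$ gains a multiple of $|z|$. The gain wins point by point, wherever the noise is placed.

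\paragraph{Key idea 2: Hide $\ws$ from first moments.} For $\alpha\le\frac13$, the noise can make the label exactly uncorrelated with a direction on which $\ws$ has a large component, even after conditioning on almost all other coordinates. The parameters of a small rotation-invariant loss must be vectors and scalars. At suitably symmetric parameters, its gradient sees that direction only through such correlations.

\paragraph{Key idea 3: Turn a regret bound into a certificate.} Our updates are orthogonal to the current iterate. By a regret bound, their sum is then a linear function that is small on the whole feasible set. At the lifted optimum $(\ws,\ws\wst)$ it is never very negative. If it is large at some other lifted point, the midpoint of the two is infeasible. We choose the feasible set so that this forces the two directions to be close.

\section{Related Work}

\paragraph{Landscapes of non-convex losses.} The sigmoid loss is a smoothed maximum score criterion \citep{horowitz}. The closest landscape results are those of \citet{dktz-massart} and \citet{lz23}. Input-dependent scales are familiar from heteroscedastic probit and logit models; here the scale is an optimization device and does not model the noise. Contracting a smoothed objective and its smoothing together toward the optimum also appears in star-convex optimization \citep{leevaliant}. Our passage from a matrix to a few neurons is in the spirit of \citet{bm}, although it does not use rank deficiency. Our lower bound uses the principle of symmetric criticality \citep{palais}. \citet{abbe} show that gradient descent on a specially built model can simulate any statistical query algorithm. That result concerns one trajectory from a prescribed initialization, rather than all stationary points.

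\paragraph{Efficient learning under Tsybakov noise.} \citet{dktz-tsybakov} and \citet{dkktz} use the fact that $y\inner\ws x$ has nonnegative mean under every nonnegative reweighting of $x$. The latter also use label-weighted second moments for initialization. Both ideas underlie our work. Our active learner further borrows regret analysis from \citet{zl21}, localization from \citet{bbz}, and capped matrix exponentiated gradient from \citet{wk}.

\paragraph{Adaptation and confidence sets.} \citet{wangsingh} adapt to unknown Tsybakov noise by minimizing the 0-1 loss. \citet{rosenura} and \citet{tk} construct confidence sets for the optimal halfspace by inverting tests. Those sets are defined implicitly, and we know of no polynomial-time way to bound their diameter.

\section{Preliminaries}

Throughout, $d\ge2$ and $\theta(u,v)$ is the angle between $u$ and $v$. Put $s(x)=1-2\eta(x)$, so that $\mu(x):=\EE[y\mid x]=s(x)h_{\ws}(x)$. We call $\ws$ \emph{Bayes optimal} if $s\ge0$ almost surely; TNC implies this. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and matrices carry the Frobenius inner product. Let
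\[
\Vc_\gamma=\{V:\ 0\preceq V\preceq(1-\gamma^2)I,\ \tr V=1\}.
\]

\begin{definition}[Well-behaved distributions; \citealp{dkktz,zl21}]
\label{def:wb}
$D_X$ is well-behaved with constants $L,R,U,\beta$ if two conditions hold. First, each two-dimensional orthogonal projection of $x$ has a density that is at most $U$ everywhere and at least $L$ on the centered disc of radius $R$. Second, $x$ satisfies the \emph{tail bound} $\PP(|\inner vx|\ge t)\le e^{1-t/\beta}$ for all unit $v$ and $t>0$.
\end{definition}

The positive constants $c,c_0,c_1,C,C_0$ depend only on $L,R,U,\beta$, and $C_0$ is sufficiently large. The notation $\tilde O,\tilde\Omega$ also hides dependence on $A,\alpha$, and logarithmic factors whose exponent may depend on $\alpha$. We write $\xi_B=e^{3-B/(e\beta)}$.

We measure accuracy by the angle. For well-behaved $D_X$, angle $\epsilon$ implies excess error $O(\epsilon\ln^2(1/\epsilon))$ \citep[Lemma 26]{zl21}. Under TNC, a vector close to one of $\pm\ws$ can be oriented with $\tilde O(1)$ labels by comparing two empirical errors, as in \citet{lz23}.

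\begin{definition}[Stationary points]
Let $\Wc\subseteq\RR^p$ be a closed convex set, or a smooth submanifold that is closed in $\RR^p$. The feasible directions at $\omega\in\Wc$ are, respectively, the vectors $\omega'-\omega$ with $\omega'\in\Wc$, or the tangent vectors. The point $\omega$ is \emph{$\rho$-first-order stationary} for $f$ if $\inner{\nabla f(\omega)}{e}\ge-\rho\|e\|$ for all feasible directions $e$. When $\Wc=\RR^p$, it is \emph{$\rho$-second-order stationary} if also $\nabla^2f(\omega)\succeq-\rho I$. ``Exact'' means $\rho=0$.
\end{definition}

\begin{definition}[Invariant losses]
An \emph{invariant loss with $p$ parameters} consists of a continuous orthogonal representation of $SO(d)$ on $\RR^p$, a nonempty invariant set $\Wc$ as above, and a function $\ell(\omega;x,y)$, continuously differentiable in $\omega\in\Wc$, such that
\[
\ell(O\omega;Ox,y)=\ell(\omega;x,y)\qquad\text{for all }O\in SO(d).
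\]
For Gaussian marginals, we require that $\EE\,\ell(\omega;x,y)$ be continuous, have compact sublevel sets, and be differentiable under the expectation.
\end{definition}

Invariance says that the loss does not depend on the coordinate system. Any regularizer is counted as part of $\ell$. Examples are $\Lc_\sigma$, the losses defined below, and smooth fully connected networks with weight decay.

\section{Algorithm}

We first define the loss (Section~\ref{sec:loss}). We then describe the distribution that defeats smaller losses (Section~\ref{sec:hard}), and finally the active learner (Section~\ref{sec:active}). The lemmas are proved in Appendix~\ref{app:key}.

\subsection{A sigmoid loss with a trained bandwidth}
\label{sec:loss}

Given a target accuracy $\epsilon\le\frac1{100}$, set $\nu=\epsilon^{20/\alpha}$, $B=C_0\ln(1/\nu)$ and $\kappa=1/(14B^3)$. For $w\in\RR^d$ and $V\succeq0$, define
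\[
\sigma_V(x)=\kappa\,(\nu+x^\top Vx),\qquad
\Lc(w,V)=\EE\,\phi\Big(\frac{y\inner wx}{\sigma_V(x)}\Big).
\]
Let $q(V)=(\tr V)^2-\|V\|_F^2=2\sum_{i<j}\lambda_i\lambda_j$. Our objective is $F=\Lc+\Rc_1+\Rc_2+\Rc_3$, where
\[
\Rc_1=(\|w\|^2-1)_+^3,\qquad \Rc_2=(\tr V-1)^2,\qquad \Rc_3=\epsilon^{-4}\big(\epsilon^2-q(V)\big)_+^3 .
\]
The first two terms fix the scale. The third pushes $V$ away from rank one, where the band could collapse. The five-neuron version is the unconstrained objective
\[
F_5(w,Z)=F(w,ZZ^\top),\qquad w\in\RR^d,\quad Z\in\RR^{d\times4}.
\]
In both versions the output is a top eigenvector of $V$, so the halfspace is read from the bandwidth.

One calculation handles both versions. Fix $\omega=(w,V)$ and let $\omega^\star=(\ws,\ws\wst)$. Call $u\in\RR^d$ \emph{admissible} if
\[
uu^\top\preceq V,\qquad \inner u\ws=0,\qquad \inner u{V\ws}=0,\qquad \|u\|^2\le\lambda_2(V).
\]
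In particular, $u=0$ is admissible. With $H=u\wst+\ws u^\top$, define
\[
\Dc f=\inner{\nabla f(\omega)}{\omega^\star-\omega}+\tfrac12\nabla_V^2f(\omega)[H,H].
\]
Derivatives of $\Lc$ are taken under the expectation. This is valid along any smooth curve with $V\succeq0$, since $x$ has all moments and the derivatives of $(a,\sigma)\mapsto\phi(a/\sigma)$ are bounded on $\sigma\ge\kappa\nu$. Write $\psi=-\phi'$.

\begin{lemma}
\label{lem:pointwise}
Suppose that $\ws$ is Bayes optimal and the tail bound holds. Put $z=\inner\ws x$ and $t=\inner wx/\sigma_V(x)$. For every $(w,V)$ and every admissible $u$,
\[
\Dc\Lc\le-\frac G2+\frac14\,\EE\Big[\frac{\nu}{\nu+x^\top Vx}\Big]+\nu,
\qquad\text{where}\quad
G=\EE\Big[\frac{\psi(t)\,s(x)\,|z|}{\sigma_V(x)}\,\ind(|z|\le B,\ |t|\le B)\Big]\ge0 .
\]
\end{lemma}

Lemma~\ref{lem:pointwise} does not use TNC. In the analysis of $\Lc_\sigma$, a gain of order $\sigma^{(1-\alpha)/\alpha}$ competes with an error of order $\sigma^2$, which is why $\alpha>\frac13$ is needed. Here the error is controlled by $\nu$, which can be made far smaller than the width of the band. TNC is needed only to bound $G$ from below.

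\begin{lemma}
\label{lem:descent}
Suppose that $D_X$ is well-behaved, $D$ satisfies $(A,\alpha)$-TNC, and $\epsilon\le\epsilon_0(L,R,U,\beta,A,\alpha)$. There is $\rho_0=\tilde\Omega(\epsilon^{2+2/\alpha})$, independent of $d$, with the following property. If $V$ has a top unit eigenvector $v$ with $\sin\theta(v,\ws)\ge3\epsilon$, then for every $w$ and every admissible $u$,
\[
\Dc F\le-\rho_0\big(1+\|w\|^2+(\tr V)^2\big).
\]
\end{lemma}

\subsection{Why the matrix is needed}
\label{sec:hard}

Let $x\sim N(0,I_d)$ with $d\ge7$. Write $\bar x=(x_2,x_3,x_4)$, let $x_\circ$ collect the other coordinates, and put $h=\min(1,|x_1|/\|\bar x\|)$. Define $D^+$ by $\ws=(e_1+e_2)/\sqrt2$ and
\[
s(x)=\begin{cases}1&\text{if }x_1x_2<0\text{ and }|x_2|<|x_1|,\\ h^2/(2-h^2)&\text{otherwise.}\end{cases}
\]
Let $D^-$ be the image of $D^+$ under the rotation that negates $x_2$ and $x_3$. Its optimal vector $(e_1-e_2)/\sqrt2$ is orthogonal to that of $D^+$.

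\begin{lemma}
\label{lem:hard}
$D^+$ and $D^-$ satisfy $(3,\alpha)$-TNC for every $\alpha\le\frac13$. Under $D^+$, we have $\EE[\mu(x)\bar x\mid x_\circ,\|\bar x\|]=0$. Moreover, for every unit $v\perp e_1$, both $\EE[\mu(x)\mid x_1]$ and $\EE[\mu(x)\inner vx^2\mid x_1]$ are positive for $x_1>0$ and negative for $x_1<0$.
\end{lemma}

\subsection{Label-efficient optimization with a certificate}
\label{sec:active}

The negative gradient of our sigmoid term on one example is $\frac{\psi(t)}{\sigma_V(x)}\,y\,(x,-\kappa t\,xx^\top)$. The scalar weight in front can have a large variance. Our active learner keeps the direction, sets $\nu=0$, and replaces the weight by the indicator of a band. Labels are requested only inside this band. The learner uses its own values of $B$ and $\kappa$, given in Algorithm~\ref{alg:main}.

It works in rescaled coordinates, described by a \emph{frame} $(S,\Uc,r)$. The \emph{global frame} has $S=I$, $r=1$, and $\Uc$ equal to the unit ball. For a unit vector $\bar w$ and $r\in(0,1]$, the \emph{local frame} at $(\bar w,r)$ has
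\[
S=I+(r^{-1}-1)\,\bar w\bar w^\top,\qquad \Uc=\{w:\ \|w\|\le1,\ \inner w{\bar w}\ge1/\sqrt2\}.
\]
A local frame is \emph{correct} if $\theta(\bar w,\ws)\le\arctan r$, and the global frame is always correct. Put $x'=Sx$ and $u^\star=S^{-1}\ws/\|S^{-1}\ws\|$. In a correct frame,
\begin{equation}
\label{eq:frame}
u^\star\in\Uc,\qquad \sign\inner{u^\star}{x'}=\sign\inner\ws x,\qquad |\inner{u^\star}{x'}|\ge\frac{|\inner\ws x|}{\sqrt2\,r}.
\end{equation}
The \emph{query region} $Q(w,V)$ is the set of $x$ such that
\[
|\inner w{x'}|<\kappa\,x'^\top Vx',\qquad x'^\top Vx'\le9B^2,\qquad \|x'\|^2\le9dB^2,
\]
and, in a local frame, $|\inner{\bar w}{x'}|\le2B$.

\begin{algorithm}[t]
\caption{Active learning with a certified angle}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\epsilon,\delta\in(0,1)$
\FOR{$N=4d,8d,16d,\ldots$}
\STATE $B\gets C_0\ln\frac{2N}{\epsilon\delta}$,\quad $\kappa\gets\frac1{6B}$,\quad $\gamma\gets B^{-2}$,\quad $n\gets\lceil NB^6/\epsilon\rceil$
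\STATE $v\gets\cert$ in the global frame
\STATE Query $N$ fresh examples with $|\inner vx|>2/B$; set $Y\gets\sum_iy_ih_v(x_i)$; fail if $|Y|\le\sqrt{2NB}$ \label{line:sign}
\STATE $\bar w\gets\sign(Y)\,v$,\quad $r\gets1$;\quad report $(\bar w,r)$
\WHILE{$r>\epsilon$}
\STATE $v\gets\cert$ in the local frame at $(\bar w,r)$, with the sign chosen so that $\inner v{\bar w}\ge0$
\STATE $\bar w\gets Sv/\|Sv\|$,\quad $r\gets r/2$;\quad report $(\bar w,r)$
\ENDWHILE
\STATE {\bfseries Return:} $\bar w$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\cert}
\label{alg:cert}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} a frame $(S,\Uc,r)$ and the current $N,B,\kappa,\gamma$
\STATE $\zeta\gets1/(B\sqrt{dN})$,\quad $\Delta\gets(9+\ln d)B^2\sqrt{dN}$,\quad $w_1\gets$ any point of $\Uc$,\quad $V_1\gets I/d$
\FOR{$i=1,\ldots,N$}
\STATE Draw examples until one, $x_i$, lies in $Q(w_i,V_i)$; query its label $y_i$
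\STATE $t_i\gets\inner{w_i}{x_i'}/(\kappa\,x_i'^\top V_ix_i')$,\quad $g_i\gets y_ix_i'$,\quad $M_i\gets-\kappa y_it_i\,x_i'x_i'^\top$
\STATE $w_{i+1}\gets$ Euclidean projection of $w_i+\zeta g_i$ onto $\Uc$
\STATE $V_{i+1}\gets$ relative entropy projection of $\exp(\ln V_i+\zeta M_i)$ onto $\Vc_\gamma$
\ENDFOR
\STATE Fail unless $\max_{w\in\Uc}\inner{\sum_ig_i}{w}+\lambda_1(\sum_iM_i)>3\Delta$
\STATE {\bfseries Return:} a top unit eigenvector of $\sum_iM_i$
\end{algorithmic}
\end{algorithm}

A \emph{stage} is a call to \cert\ or an execution of line~\ref{line:sign} of Algorithm~\ref{alg:main}. A stage also fails if it draws $n$ unlabeled examples without collecting its $N$ labels. After any failure, the algorithm moves on to the next $N$. The relative entropy projection only caps and rescales eigenvalues \citep{wk}, so each step takes polynomial time.

\begin{lemma}
\label{lem:stage}
Suppose that $\ws$ is Bayes optimal and the tail bound holds. Each of the following statements holds with probability at least $1-\delta\epsilon/(10N)$, conditionally on the past.
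\begin{enumerate}
\item In a correct frame with $r\ge\epsilon$, \cert\ either fails or returns $v$ with $\min_\pm\|v\pm u^\star\|<2\gamma$.
\item If $\min_\pm\|v\pm\ws\|<2\gamma$, then line~\ref{line:sign} either fails or gives $\|\sign(Y)v-\ws\|<2\gamma$.
\end{enumerate}
Suppose also that $D_X$ is well-behaved and $D$ satisfies $(A,\alpha)$-TNC. Then there is $N_0=\tilde O(d\epsilon^{-(2-2\alpha)/\alpha})$ such that, for $N\ge N_0$, both statements hold with the option of failure removed.
\end{lemma}

\section{Performance Guarantees}

\begin{theorem}
\label{thm:upper}
Let $\alpha\in(0,1)$. Suppose that $D_X$ is well-behaved, $D$ satisfies $(A,\alpha)$-TNC, and $\epsilon\le\epsilon_0(L,R,U,\beta,A,\alpha)$. There is $\rho=\tilde\Omega(\epsilon^{2+2/\alpha})$, independent of $d$, such that every top eigenvector $v$ of $V$ satisfies $\sin\theta(v,\ws)<3\epsilon$ in each of the following cases:
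\begin{enumerate}
\item $(w,V)$ is a $\rho$-first-order stationary point of $F$ on $\RR^d\times\{V\succeq0\}$;
\item $(w,Z)$ is a $\rho$-second-order stationary point of $F_5$ on $\RR^{5d}$, and $V=ZZ^\top$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\rho=\rho_0/4$ and write $K=1+\|w\|^2+(\tr V)^2$. By Lemma~\ref{lem:descent}, it suffices to find an admissible $u$ with $\Dc F>-4\rho K$.

In the first case take $u=0$. Since $\|\omega^\star-\omega\|\le2+\|w\|+\tr V\le3K$, stationarity gives $\Dc F\ge-3\rho K$.

In the second case choose a unit vector $a\in\RR^4$ orthogonal to three vectors: $Z^\top\ws$, $Z^\top V\ws$, and a top right singular vector of $Z$. Then $u=Za$ is admissible. Consider the curve
\[
w(\tau)=(1-\tau^2)w+\tau^2\ws,\qquad Z(\tau)=\sqrt{1-\tau^2}\,Z+\tau\,\ws a^\top .
\]
We have $Z(\tau)Z(\tau)^\top=(1-\tau^2)V+\tau\sqrt{1-\tau^2}\,H+\tau^2\ws\wst$. Hence the second derivative of $F_5$ along the curve at $\tau=0$ equals $2\Dc F$. At $\tau=0$, the velocity $(0,\ws a^\top)$ has norm one and the acceleration is $(2(\ws-w),-Z)$. Second-order stationarity therefore gives
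\[
2\Dc F\ge-\rho-\rho\big(2+2\|w\|+\sqrt{\tr V}\big)\ge-5\rho K.\qedhere
\]
\end{proof}

\begin{remark}
$F_5$ has bounded sublevel sets. On a ball of constant radius, its gradient and Hessian are $\poly(d,1/\nu)$-Lipschitz, and their one-sample estimates have variance $\poly(d,1/\nu)$. Thus minibatch descent with gradient and negative-curvature steps, started anywhere in such a ball, reaches a point covered by Theorem~\ref{thm:upper} in time $\poly(d)\,\epsilon^{-O(1/\alpha)}$.
\end{remark}

\begin{theorem}
\label{thm:lower}
Let $d\ge7$ and $\alpha\le\frac13$. The distributions $D^+$ and $D^-$ have standard Gaussian marginals and satisfy $(3,\alpha)$-TNC with respect to orthogonal vectors. Furthermore:
\begin{enumerate}
\item Every invariant loss with $p<d(d-1)/2$ parameters has a point that is exactly first-order stationary for both $D^+$ and $D^-$.
\item The same holds for every $p$ if $\Wc$ is convex and the parameters consist of vectors in $\RR^d$, on which rotations act as usual, and of scalars, which they fix.
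\item For every $\sigma>0$, the vector $e_1$ is a strict local minimum of $\Lc_\sigma$ on the unit sphere under $D^+$, although $\theta(e_1,\ws)=\pi/4$.
\end{enumerate}
\end{theorem}

In the first two parts, no rule for reading a halfspace from the parameters can be accurate for both distributions.

\begin{proof}
The noise condition is part of Lemma~\ref{lem:hard}. For parts 1 and 2 we use a standard consequence of Weyl's dimension formula \citep[see][Lectures 19 and 24]{fh}: for $d\ge7$, every irreducible representation of $SO(d)$ of dimension less than $d(d-1)/2$ is trivial or standard. So in both parts the parameters consist of scalars and some number $k$ of vectors.

Let $\mathsf G\cong SO(3)$ be the group of rotations of $\bar x$, and let $\Wc^{\mathsf G}$ be the closed set of points of $\Wc$ that it fixes. This set is nonempty. If $\Wc$ is convex, average any point over $\mathsf G$. Otherwise we are in part 1, so $k<(d-1)/2\le d-3$, and we can rotate any point until its $k$ vectors are orthogonal to $e_2,e_3,e_4$. Let $\omega$ minimize $f=\EE_{D^+}\ell$ over $\Wc^{\mathsf G}$.

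We claim that $\mathsf G$ fixes $\nabla f(\omega)$, where gradients are taken in the span of the feasible directions. Under $\mathsf G$, the space $\RR^p$ splits into its fixed subspace and $k$ copies of $\RR^3$. Let $g(x,y)$ be the component of $\nabla\ell(\omega;x,y)$ in one copy. Since $\omega$ is fixed, invariance gives $g(Ox,y)=Og(x,y)$ for $O\in\mathsf G$. In particular, $g(x,y)$ is fixed by the rotations about $\bar x$. It follows that $g(x,y)=a(x_\circ,\|\bar x\|,y)\,\bar x$ for a scalar function $a$. By Lemma~\ref{lem:hard},
\[
\EE\big[g(x,y)\mid x_\circ,\|\bar x\|\big]=\sum_{y=\pm1}a(x_\circ,\|\bar x\|,y)\ \EE\Big[\frac{1+y\mu(x)}2\,\bar x\ \Big|\ x_\circ,\|\bar x\|\Big]=0,
\]
which proves the claim.

Now let $e$ be a feasible direction at $\omega$, and let $\bar e$ be its average over $\mathsf G$. For small $\tau\ge0$, the nearest point of $\Wc$ to $\omega+\tau\bar e$ is unique, and hence lies in $\Wc^{\mathsf G}$. These points form a curve with initial velocity $\bar e$. By the claim and the choice of $\omega$, we get $\inner{\nabla f(\omega)}e=\inner{\nabla f(\omega)}{\bar e}\ge0$. Thus $\omega$ is stationary for $D^+$. The rotation that takes $D^+$ to $D^-$ belongs to $\mathsf G$, so $\omega$ is stationary for $D^-$ too.

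For part 3, write $\Lc_\sigma(w)=\frac12-\EE[\mu(x)m(\inner wx)]$ with $m(a)=\frac12\tanh(a/2\sigma)$. Let $v\perp e_1$ be a unit vector. Along $e_1\cos\tau+v\sin\tau$, the first two derivatives at $\tau=0$ are
\[
-\EE[\mu(x)m'(x_1)\inner vx]\qquad\text{and}\qquad \EE[\mu(x)m'(x_1)x_1]-\EE[\mu(x)m''(x_1)\inner vx^2].
\]
The first vanishes by Lemma~\ref{lem:hard}, as $\mu$ does not depend on $x_5,\ldots,x_d$. The second is positive by the same lemma, because $m'>0$ and $m''(x_1)$ has the sign of $-x_1$.
\end{proof}

\begin{corollary}[Phase transition]
Fix $\alpha$, $A\ge3$, constants for which the standard Gaussian is well-behaved, and a sufficiently small $\epsilon$. Let $p^\star(d)$ be the least number of parameters of an invariant loss with the following property: for all well-behaved $(A,\alpha)$-TNC distributions, one fixed map sends every exact first-order stationary point to a vector within angle $\epsilon$ of $\pm\ws$. For $d\ge7$,
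\[
p^\star(d)\le d\quad\text{if }\alpha>\tfrac13,\qquad\qquad \frac{d(d-1)}2\le p^\star(d)\le\frac{d(d+3)}2\quad\text{if }\alpha\le\tfrac13 .
\]
\end{corollary}

\begin{proof}
The first bound is the result of \citet{lz23} stated in the introduction. The others are Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}, the latter applied with accuracy $\epsilon/6$.
\end{proof}

\begin{theorem}
\label{thm:cert}
Algorithm~\ref{alg:main} does not use $A$ or $\alpha$, and has the following guarantees.
\begin{enumerate}
\item Suppose only that $\ws$ is Bayes optimal and the tail bound holds. With probability at least $1-\delta$, every reported pair $(\bar w,r)$ satisfies $\theta(\bar w,\ws)\le r$.
\item Suppose that $D_X$ is well-behaved and $D$ satisfies $(A,\alpha)$-TNC for some $\alpha\in(0,1)$. With probability at least $1-\delta$, the algorithm returns $\bar w$ with $\theta(\bar w,\ws)\le\epsilon$, using $\tilde O(d\epsilon^{-(2-2\alpha)/\alpha})$ labels, $\tilde O(d\epsilon^{-(2-\alpha)/\alpha})$ unlabeled examples, and time polynomial in these quantities.
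\end{enumerate}
\end{theorem}

\begin{proof}
For each $N$ there are at most $3+\log_2(1/\epsilon)\le4/\epsilon$ stages. Summing over $N$, with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:stage} holds at every stage whose hypothesis holds. We show by induction that all frames are then correct.

Note that $\gamma\le\frac1{20}$. The first local frame for each $N$ is correct because $\|\bar w-\ws\|<2\gamma$. Suppose \cert\ returns $v$ in a correct local frame. Since $\inner{u^\star}{\bar w}\ge1/\sqrt2$, our choice of sign gives $\|v-u^\star\|<2\gamma$ and $\inner v{\bar w}\ge\frac12$. Let $P=I-\bar w\bar w^\top$, $a=Pv/\inner v{\bar w}$ and $a^\star=Pu^\star/\inner{u^\star}{\bar w}$. Then $\|a^\star\|\le1$, and
\[
\|a-a^\star\|=\frac{\|P(v-u^\star)+a^\star\inner{u^\star-v}{\bar w}\|}{\inner v{\bar w}}\le8\gamma\le0.4 .
\]
The vectors $Sv$ and $\ws$ are positive multiples of $\bar w+ra$ and $\bar w+ra^\star$, which have norm at least one. Their angle is therefore acute, with sine at most $0.4r$ and tangent at most $r/2$. So the next frame is correct. This proves part 1.

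In part 2, no stage fails once $N\ge N_0$, so the algorithm returns with $N=O(N_0+d)$. Each stage uses at most $N$ labels and $n=\tilde O(N/\epsilon)$ unlabeled examples. Summing over stages and over $N$ gives the bounds.
\end{proof}

\begin{remark}
For estimating the direction with polynomially many unlabeled examples, the label bound is optimal up to logarithmic factors, by a standard argument. Take Gaussian $x$ and $s(x)=\frac12\min(1,|x_1|)^{(1-\alpha)/\alpha}$, which satisfies TNC. Let $\ws\propto e_1+10\epsilon a$, where $a$ ranges over $2^{\Omega(d)}$ unit vectors in $e_1^\perp$ at mutual distance at least $\frac12$. With high probability, every example drawn has $|\inner ax|=\tilde O(1)$. On such examples, the label distribution differs from that for $\ws=e_1$ only if $|x_1|=\tilde O(\epsilon)$. Each label thus contributes KL divergence $\tilde O(\epsilon^{(2-2\alpha)/\alpha})$, and Fano's inequality requires a total of $\Omega(d)$.
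\end{remark}

\section{Conclusions and open problems}

The restriction $\alpha>\frac13$ of \citet{lz23} is the exact limit of first-order guarantees for rotation-invariant losses of subquadratic size. A trained quadratic bandwidth removes the restriction, and no higher-degree construction is needed as $\alpha$ tends to zero.

We do not know the least number of neurons that suffices for a second-order guarantee, and we have not optimized $\rho$. The label bound of Theorem~\ref{thm:cert} uses reweighted gradients and localization, and we do not claim it for plain SGD on $F$. Finally, that bound is optimal for the angle, but it does not match the $\tilde O(d\epsilon^{2\alpha-2})$ labels with which inefficient algorithms reach excess error $\epsilon$.

\appendix

\section{Key lemmas}
\label{app:key}

\begin{proof}[Proof of Lemma~\ref{lem:pointwise}]
The function $\psi(t)=1/(2+2\cosh t)$ is even. It satisfies $\psi(t)\le e^{-|t|}$, $|\psi'|\le\psi$ and $|t|\psi(t)\le\frac14$. Also, $\EE[\phi(yt)\mid x]=\frac12+\mu(x)(\phi(t)-\frac12)$. Write $\sigma=\sigma_V(x)$.

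In the direction $\omega^\star-\omega$, the derivative of $\inner wx$ is $z-\inner wx$, and that of $\sigma$ is $\kappa z^2+\kappa\nu-\sigma$. So the derivative of $t$ is $(z-\kappa tz^2-\kappa\nu t)/\sigma$. Since $\mu z=s|z|$ and $|\mu|\le s\le1$,
\[
\inner{\nabla\Lc}{\omega^\star-\omega}\le-\EE\Big[\frac{\psi(t)s}{\sigma}\big(|z|-\kappa|t|z^2\big)\Big]+\frac14\,\EE\Big[\frac{\kappa\nu}\sigma\Big].
\]

In the direction $H$, the derivative of $\sigma$ is $2\kappa z\inner ux$. Its square is at most $4\kappa z^2\sigma$, because $uu^\top\preceq V$. The second derivative of $\phi(\inner wx/\sigma)$ in $\sigma$ is $-(2t\psi(t)+t^2\psi'(t))/\sigma^2$. Therefore
\[
\tfrac12\nabla^2_V\Lc[H,H]\le\EE\Big[\frac{\psi(t)s}\sigma\,\kappa z^2\,(4|t|+2t^2)\Big].
\]
Adding the two bounds gives
\[
\Dc\Lc\le-\EE\Big[\frac{\psi(t)s|z|}\sigma\Big(1-\kappa|z|(5|t|+2t^2)\Big)\Big]+\frac14\,\EE\Big[\frac\nu{\nu+x^\top Vx}\Big].
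\]
When $|z|\le B$ and $|t|\le B$, the factor in large parentheses is at least $1-7\kappa B^3=\frac12$. On the remaining points, the first integrand is at least $-Cz^2e^{-|t|/2}/\nu$. By Lemma~\ref{lem:tail} and Cauchy--Schwarz, those points contribute at most
\[
\frac C\nu\Big(e^{-B/2}\,\EE z^2+\sqrt{\xi_B\,\EE z^4}\Big)\le\nu,
\]
since $B=C_0\ln(1/\nu)$ with $C_0$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Write $T=\tr V$ and $q=q(V)$. We begin with the regularizers. First,
\[
\Dc\Rc_1=6(\|w\|^2-1)_+^2\inner w{\ws-w}\le-27\|w\|^2\,\ind(\|w\|>2).
\]
Admissibility gives $\tr H=0$, $\inner VH=0$ and $\|H\|_F^2=2\|u\|^2\le2\lambda_2$. Hence $\Dc\Rc_2=-2(T-1)^2$. The first derivative of $q$ in the direction $H$ also vanishes, so
\[
\Dc\Rc_3=-m\,\Dc q,\qquad m=3\epsilon^{-4}(\epsilon^2-q)_+^2\in[0,3],
\]
where
\begin{equation}
\label{eq:q}
\Dc q=2\big(T-\wst V\ws-q-\|u\|^2\big)\ge2\big(\lambda_1\sin^2\theta(v,\ws)-q-\lambda_2\big).
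\end{equation}
If $m>0$, then $2\lambda_2^2\le q<\epsilon^2$. So $\Dc\Rc_3\le12\epsilon$ in all cases.

\emph{Case 1: $\|w\|>2$ or $|T-1|>\frac12$.} Let $J=2(T-1)^2+27\|w\|^2\ind(\|w\|>2)$, so that $J\ge\frac12$. By Lemma~\ref{lem:pointwise},
\[
\Dc F\le\tfrac14+\nu+12\epsilon-J\le0.4-J\le-J/5\le-c\,(1+\|w\|^2+T^2).
\]

\emph{Case 2: $\|w\|\le2$ and $\frac12\le T\le\frac32$.} It suffices to show $\Dc F\le-\tilde\Omega(\epsilon^{2+2/\alpha})$. Apply Jensen's inequality to the eigendecomposition of $V/T$, and then Lemma~\ref{lem:signal}:
\[
\EE\Big[\frac\nu{\nu+x^\top Vx}\Big]\le\max_{\|e\|=1}\EE\Big[\frac\nu{\nu+\inner ex^2/2}\Big]\le\max_{\|e\|=1}\PP(|\inner ex|\le\nu^{1/3})+2\nu^{1/3}\le C\nu^{1/4}.
\]
Thus $\Dc F\le-G/2+\Dc\Rc_3+C\epsilon^{5/\alpha}$. We will use the bounds $T(T-\lambda_1)\le q\le2T(T-\lambda_1)$.

If $q<\epsilon^2$, then $\lambda_2\le T-\lambda_1\le2\epsilon^2$ and $\lambda_1\ge0.49$. So \eqref{eq:q} gives $\Dc q\ge2\epsilon^2$. It follows that $\Dc\Rc_3\le0$ throughout Case 2, and that $\Dc\Rc_3\le-\frac32\epsilon^2$ when $q\le\epsilon^2/2$.

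If $q>\epsilon^2/2$, then $V/T\in\Vc_{\epsilon/3}$. Apply Lemma~\ref{lem:band} in the global frame to $(w/2,V/T)$, with $\kappa/4$ in place of $\kappa$. It gives $\PP(|t|\le1)\ge c_1\kappa\epsilon^2/36$. Remove the points with $|z|>B$ or $x^\top Vx>TB^2$, whose probability is at most $2\xi_B$. What remains is an event $E$ of probability at least $b=c_1\kappa\epsilon^2/72$. On $E$ we have $\psi(t)\ge\frac16$ and $\sigma_V(x)\le1$. By Lemma~\ref{lem:signal},
\[
G\ge\frac b6\,\EE\big[s|z|\mid E\big]=\tilde\Omega(b^{1+1/\alpha})=\tilde\Omega(\epsilon^{2+2/\alpha}).
\]
In both subcases the error $C\epsilon^{5/\alpha}$ is of lower order, because $5/\alpha>3+2/\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
We have $s\ge h^2/2$ everywhere. For $t<\frac14$, the event $s/2\le t$ thus implies $|x_1|\le2\sqrt t\,\|\bar x\|$. This has probability at most $4\sqrt t\,\EE\|\bar x\|/\sqrt{2\pi}\le3\sqrt t$. For $t\ge\frac14$ the same bound is trivial. Since $\sqrt t\le t^{\alpha/(1-\alpha)}$ for $\alpha\le\frac13$, TNC follows.

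The function $\mu$ is odd, so assume $x_1>0$. Given $x_\circ$ and $\|\bar x\|$, the variable $a=x_2/\|\bar x\|$ is uniform on $[-1,1]$. With $k=h^2/(2-h^2)$, the value of $\mu$ is $-k$ on $(-1,-h)$, is $1$ on $(-h,0)$, and is $k$ on $(0,1)$. Hence, conditionally,
\[
4\,\EE[\mu a]=k(1-h^2)-h^2+k=0.
\]
As $\mu$ is even in each of $x_3,\ldots,x_d$, this proves the identity. For an even function $f$, the same description gives
\[
\EE[\mu f(a)]=\frac{1+k}2\int_0^hf(a)\,da.
\]
This is positive for $f=1$, $f=a^2$ and $f=(1-a^2)/2$. Hence $\EE[\mu\mid x_1]>0$ and $\EE[\mu x_i^2\mid x_1]>0$ for every $i\ge2$. The cross terms $\EE[\mu x_ix_j\mid x_1]$ with $2\le i<j$ vanish, since $\mu$ is even in $x_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Let $\Gamma(w,V)=\sum_{i=1}^N(\inner{g_i}w+\inner{M_i}V)$.

\emph{Regret.} The definition of the query region gives $\|g_i\|^2\le9dB^2$, $\tr(V_iM_i^2)\le\frac94dB^2$, and $\zeta\|M_i\|_{\rm op}\le\frac32\sqrt{d/N}\le1$. Telescoping $\|w_i-w\|^2$ gives, for $w\in\Uc$,
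\[
\sum_i\inner{g_i}{w-w_i}\le\frac2\zeta+\frac\zeta2\sum_i\|g_i\|^2\le\frac{13}2B\sqrt{dN}.
\]
Let $\mathrm{KL}(V\|W)=\tr(V\ln V-V\ln W-V+W)$, and fix $V\in\Vc_\gamma$. We use the Pythagorean inequality for this divergence, then the Golden--Thompson inequality and $e^a\le1+a+a^2$ for $|a|\le1$:
\[
\mathrm{KL}(V\|V_i)-\mathrm{KL}(V\|V_{i+1})\ge\zeta\inner{M_i}V+1-\tr e^{\ln V_i+\zeta M_i}\ge\zeta\inner{M_i}{V-V_i}-\zeta^2\tr(V_iM_i^2).
\]
Since $\mathrm{KL}(V\|V_1)\le\ln d$, we get $\sum_i\inner{M_i}{V-V_i}\le(\ln d+\frac94)B\sqrt{dN}$. The choice of $t_i$ ensures $\inner{g_i}{w_i}+\inner{M_i}{V_i}=0$. Therefore
\begin{equation}
\label{eq:regret}
\Gamma(w,V)\le\Delta\qquad\text{for all }(w,V)\in\Uc\times\Vc_\gamma .
\end{equation}

\emph{The value at the optimum.} In a local frame put $P=I-\bar w\bar w^\top$. If $|\inner{\bar w}{x'}|\le2B$ and $W\succeq0$ has trace one, then
\[
\sqrt{x'^\top Wx'}\le2B+\sqrt{x^\top PWPx}.
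\]
By Lemma~\ref{lem:tail}, for each fixed such $W$,
\begin{equation}
\label{eq:tail}
\PP\big(|\inner{\bar w}{x'}|\le2B\ \text{ and }\ x'^\top Wx'>9B^2\big)\le\xi_B .
\end{equation}
In the global frame this holds without the first condition. Taking $W=u^\star u^{\star\top}$, we see that all the margins $z_i=\inner{u^\star}{x_i'}$ satisfy $|z_i|\le3B$, except with probability $n\xi_B$. In that case
\[
\Gamma(u^\star,u^\star u^{\star\top})=\sum_iX_i,\qquad X_i=y_iz_i(1-\kappa t_iz_i)\,\ind(|z_i|\le3B).
\]
To analyze this sum, imagine that the stage continues past its limit of $n$ draws, and set the remaining $X_i$ to zero if a query region has probability zero. Then $x_i$ has the law of $x$ conditioned on $Q_i=Q(w_i,V_i)$. We have $|X_i|\le\frac92B$. By \eqref{eq:frame}, the conditional mean $m_i$ of $X_i$ given the past satisfies
\begin{equation}
\label{eq:mean}
m_i\ge\tfrac12\,\EE\big[s(x)\,|\inner{u^\star}{x'}|\,\ind(|\inner{u^\star}{x'}|\le3B)\mid Q_i\big]\ge0 .
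\end{equation}
By the Azuma--Hoeffding inequality, except with probability $e^{-B}$,
\begin{equation}
\label{eq:azuma}
\sum_iX_i\ge\sum_im_i-\tfrac92B\sqrt{2NB}\ge\sum_im_i-\Delta .
\end{equation}

\emph{Validity.} Suppose \cert\ returns $v$. Then $\Gamma(w,vv^\top)>3\Delta$ for some $w\in\Uc$, while $\Gamma(u^\star,u^\star u^{\star\top})\ge-\Delta$. So $\Gamma>\Delta$ at the midpoint of these two points. The first component of the midpoint lies in $\Uc$. By \eqref{eq:regret}, its second component lies outside $\Vc_\gamma$. This means that
\[
\frac{1+|\inner v{u^\star}|}2=\lambda_1\Big(\frac{vv^\top+u^\star u^{\star\top}}2\Big)>1-\gamma^2,
\]
or equivalently $\min_\pm\|v\pm u^\star\|<2\gamma$.

\emph{Success under TNC.} By Lemma~\ref{lem:band}, the event $|\inner{w_i}{x'}|<\min(1,\kappa x'^\top V_ix')$ has probability at least $c_1\kappa\gamma^2r$. In a local frame, remove the points with $|\inner{Pw_i}x|>B$; the others have $|\inner{\bar w}{x'}|\le\sqrt2(1+B)\le2B$. Now apply \eqref{eq:tail} to $V_i$, $I/d$ and $u^\star u^{\star\top}$. The event $E=Q_i\cap\{|\inner{u^\star}{x'}|\le3B\}$ then satisfies
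\[
\PP(E)\ge c_1\kappa\gamma^2r-4\xi_B\ge b:=\frac{c_1r}{12B^5},\qquad \PP(Q_i)\le\PP(E)+\xi_B\le2\,\PP(E).
\]
Every draw is thus accepted with conditional probability at least $b$, and $nb\ge c_1NB/12\ge2N$. By a Chernoff bound, $N$ labels are collected in time, except with probability $e^{-cB}$. By \eqref{eq:frame}, \eqref{eq:mean} and Lemma~\ref{lem:signal},
\[
m_i\ge\frac{c\,b}{r\ln(2/b)}\Big(\frac b{4A}\Big)^{\frac{1-\alpha}\alpha}\ge\frac{(\epsilon/A)^{(1-\alpha)/\alpha}}{B^{O(1/\alpha)}} .
\]
Since $B$ is logarithmic in $N$, we have $\sum_im_i>4\Delta$ for all $N$ above some $N_0=\tilde O(d\epsilon^{-(2-2\alpha)/\alpha})$. Then \eqref{eq:azuma} gives $\Gamma(u^\star,u^\star u^{\star\top})>3\Delta$, and the final test passes.

\emph{The sign.} Replacing $v$ by $-v$ does not change $\sign(Y)v$, so assume $\|v-\ws\|<2\gamma$. Except with probability $n\xi_B$, every example drawn satisfies $|\inner{v-\ws}x|\le2\gamma B=2/B$. Each queried example with this property has $h_v(x)=h_{\ws}(x)$. So the terms of $Y$, truncated to this event, lie in $[-1,1]$ and have a common mean $m\ge0$. By Hoeffding's inequality, $Y\ge Nm-\sqrt{2NB}$, except with further probability $e^{-B}$. Hence the wrong sign is not accepted. Under the additional assumptions, Lemma~\ref{lem:signal} shows that the region $|\inner vx|>2/B$ has probability at least $\frac12$, and that $m$ is at least a positive number depending only on $A$ and $\alpha$. For $N\ge N_0$, the labels are therefore collected in time, except with probability $e^{-cB}$, and $Y>\sqrt{2NB}$.

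In each stage, the exceptional events have total probability at most $n\xi_B+e^{-B}+e^{-cB}$. This is at most $\delta\epsilon/(10N)$ when $C_0$ is large.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}
\label{lem:tail}
Under the tail bound, $\PP(x^\top Wx>B^2)\le\xi_B$ for every $B>0$ and every $W\succeq0$ with $\tr W\le1$.
\end{lemma}

\begin{proof}
Let $k=\lfloor B/(2e\beta)\rfloor$; the claim is trivial if $k=0$. By Jensen's inequality and integration of the tail bound, $\EE(x^\top Wx)^k\le\max_{\|v\|=1}\EE\inner vx^{2k}\le e\,(2k)!\,\beta^{2k}$. Markov's inequality bounds the probability by $e(2k\beta/B)^{2k}\le e^{1-2k}\le\xi_B$.
\end{proof}

\begin{lemma}
\label{lem:signal}
If $D_X$ is well-behaved, then $\PP(|\inner vx|\le a)\le Ca\ln(2/a)$ for all unit $v$ and $a\in(0,1]$. If $(A,\alpha)$-TNC also holds, then every event $E\subseteq\RR^d$ with $\PP(E)\ge b>0$ satisfies
\[
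\EE[s\mid E]\ge\frac12\Big(\frac b{4A}\Big)^{\frac{1-\alpha}\alpha},\qquad
\EE\big[s\,|\inner\ws x|\mid E\big]\ge\frac{c\,b}{\ln(2/b)}\Big(\frac b{4A}\Big)^{\frac{1-\alpha}\alpha}.
\]
\end{lemma}

\begin{proof}
The first bound is standard; see \citet{lz23}. Truncating an orthogonal coordinate at $\beta\ln(e/a)$ bounds the probability by $4Ua\beta\ln(e/a)+a$. For the other two, each of the events $\{s\le(b/4A)^{(1-\alpha)/\alpha}\}$ and $\{|\inner\ws x|\le2cb/\ln(2/b)\}$ has probability at most $b/4$ when $c$ is small. So at least half of $E$ avoids both.
\end{proof}

\begin{lemma}
\label{lem:band}
Let $D_X$ be well-behaved. For every frame, all $\kappa,\gamma\in(0,1]$, and all $(w,V)\in\Uc\times\Vc_\gamma$,
\[
\PP\big(|\inner w{x'}|<\min(1,\ \kappa\,x'^\top Vx')\big)\ge c_1\kappa\gamma^2r .
\]
\end{lemma}

\begin{proof}
In the global frame we may assume $\|w\|=1$, since replacing $w$ by a unit vector of which it is a multiple only shrinks the event. Put $c_0=\min(\frac12,\sqrt{R/2},\frac{LR}{960U})$, $a=c_0\gamma$, $b=\kappa a^2$, and $E_0=\{|\inner w{x'}|\le b\}$. Since $\|Sw\|\le1/r$, the event $E_0$ contains a slab of half-width $br\le R/2$. The density lower bound gives $\PP(E_0)\ge2LRbr$. We show that $x'^\top Vx'>a^2$ on much of $E_0$.

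For every vector $v$, the parallelogram spanned by $Sw$ and $Sv$ has area at least $\dist(v,\RR w)/(\sqrt2r)$. This is clear in the global frame. In a local frame, subtract a multiple of $w$ from $v$ to obtain $v_0\perp\bar w$. The area is unchanged and $Sv_0=v_0$, so the area is at least $\inner{Sw}{\bar w}\|v_0\|\ge\dist(v,\RR w)/(\sqrt2r)$. By the density upper bound, if $\dist(v,\RR w)\ge\gamma/\sqrt2$, then
\begin{equation}
\label{eq:rect}
\PP\big(E_0\cap\{|\inner v{x'}|\le5a\}\big)\le40\,Uabr/\gamma .
\end{equation}

Now draw $v\sim N(0,V)$ independently of $x$. The Gaussian quadratic form $\dist(v,\RR w)^2$ has mean at least $\gamma^2$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, $\dist(v,\RR w)\ge\gamma/\sqrt2$ with probability at least $\frac1{12}$. If $x'^\top Vx'\le a^2$, then by Chebyshev's inequality $|\inner v{x'}|>5a$ with probability at most $\frac1{25}$ over $v$. As $\frac1{12}-\frac1{25}\ge\frac1{24}$, Fubini's theorem and \eqref{eq:rect} give
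\[
\PP\big(E_0\cap\{x'^\top Vx'\le a^2\}\big)\le960\,Uabr/\gamma\le LRbr .
\]
The rest of $E_0$ has probability at least $LRbr=LRc_0^2\,\kappa\gamma^2r$. On it, $|\inner w{x'}|\le b<\min(1,\kappa\,x'^\top Vx')$.
\end{proof}

\end{document}
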